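# The Exact Worst-Case Loss of HySIM under Price Competition with General User Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid spectrum and information market (HySIM) of Luo, Gao and Huang, a white space database hosts a spectrum licensee for a negotiated revenue share and then competes with it in prices. Their simulations, with uniform user types, put the network profit within 4% of the coordinated benchmark. We determine the worst case when types have an arbitrary continuous distribution whose support is a bounded interval. Under their assumptions on the network externalities, including their uniqueness condition, the worst-case loss is exactly $(\sqrt5-1)/2\approx61.8\%$. The matching examples have a unique user equilibrium, and the loss occurs whichever pure or mixed price equilibria are played. Without that condition, the worst loss over markets and equilibria is exactly $\kappa/(1+\kappa)$, where $\kappa$ is the factor by which full subscription raises the value of information. Nash bargaining over a wholesale price can lose almost everything. In contrast, Nash bargaining over both the revenue share and the channel price loses less than 11.2% whenever the user equilibrium is unique.

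## I. Introduction

### A. Background

A geo-location database in a TV white space network can earn money in two ways. It can sell information about the quality of unlicensed channels, and it can take a commission on leases of licensed channels. HySIM [1] combines the two. The database and the licensee negotiate a revenue share, each sets its own price, and users choose a service. Since the two sellers remain competitors, they may earn less than one integrated firm. The relative shortfall is the *non-coordination loss*.

Earlier work on this loss falls into three groups. The first is *numerical*. The loss is below 4% in the simulations of [1]. It is below 10% in the journal version [2], which adds operating costs and a wholesale pricing scheme. Both papers use uniform types and remark that other distributions often lead to the same insights. Both compute equilibria by replacing competition in prices with competition in market shares.

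The second group proves *worst-case bounds in related markets*. Farahat and Perakis [3] bound the profit lost to price competition under affine demand. Chen, Jiang and Jasin [4] extend their bound to asymmetric and concave demand under diagonal dominance. Perakis and Roels [5] treat price-only contracts in supply chains. These results do not cover a negotiated commission between competitors with network externalities.

The third group studies *price competition with a stake in the rival's revenue*, as in Hervas-Drane and Shelegia [6] and the shared-revenue Bertrand game of [7]. Its focus is the structure of equilibria.

To our knowledge, no worst-case bound is known for the price competition game of HySIM. We ask how much of the coordinated profit it guarantees, and which externality determines the answer.

### B. Contributions

Let $g(y)$ be the value of the information when a fraction $y$ of users subscribes. Put $\kappa=g(1)/g(0)$ and $\varphi=(1+\sqrt5)/2$. Unless stated otherwise, the type distribution is arbitrary, as specified in Section II.

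- *Exact guarantee.* Under the assumptions and uniqueness condition of [1], revenue sharing keeps at least $1/\varphi^2\approx38.2\%$ of the coordinated profit. This is tight even for the best mixed equilibrium (Theorems 1 and 2).
- *Role of the externalities.* Without the uniqueness condition, the exact guarantee over all equilibria is $1/(1+\kappa)$. For $\kappa<2$ it is also tight for the best equilibrium. Congestion changes neither guarantee: the bounds allow any congestion, and the examples use none.
- *Uniform types.* With uniform types and no externalities, the loss at pure price equilibria can be 29.5%. The same example shows that the price and market share games are not equivalent (Proposition 3).
- *Other schemes.* Nash-bargained wholesale pricing has no positive guarantee (Proposition 4). If the user equilibrium is unique, adding the channel price to the revenue sharing negotiation guarantees 88.8% (Proposition 5).

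The main construction adapts the equal-revenue distribution of auction theory. Its analysis uses the standard Bertrand technique of examining the endpoints of the price supports.

## II. System Model

### A. Users and Services

There is a unit mass of users. Let $P(q)\ge0$ be the type exceeded by a fraction $q$ of them. We assume only that $P$ is continuous and strictly decreasing on $[0,1]$. Let $Q(\theta)$ be the fraction of types above $\theta$, and put $R(q)=qP(q)$. Uniform types correspond to $P(q)=1-q$. Rescaling types rescales all prices and profits, so every example below can be moved to types in $[0,1]$.

Let $x$ be the fraction of users who lease a channel, $y$ the fraction who buy information, and $z=x+y\le1$. The basic, advanced and leasing services have utilities
$$f(1-x),\qquad f(1-x)+g(y),\qquad L,$$
and prices $0$, $a\ge0$ and $p\ge0$. A user of type $\theta$ maximizes $\theta$ times utility, minus price.

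### B. Network Externalities

As in [1], $f$ is non-negative, non-increasing and convex, and $g$ is positive, non-decreasing and concave. Both are continuously differentiable. Put $D(x)=L-f(1-x)$, which is non-increasing. Leasing is the best service: $D(x)>g(y)$ for all feasible $(x,y)$.

Some results also use the uniqueness condition of [1, Proposition 2], which we read as holding at every feasible pair:
$$\frac{g'(y)}{g(y)}\cdot\frac{D(x)}{D(x)-g(y)}\le1. \tag{U}$$
We use (U) only as a restriction on $f$ and $g$. For our examples we prove uniqueness directly.

### C. Three-Layer Interaction Model

**Layer III.** Write $D=D(x)$ and $g=g(y)$, and define the thresholds
$$u=\min\Big\{\frac ag,\frac pD\Big\},\qquad v=\max\Big\{\frac{p-a}{D-g},\frac pD\Big\}.$$
Types above $v$ lease, and types between $u$ and $v$ buy information. Hence $(x,y)$ is a *market equilibrium* if $x=Q(v)$ and $z=Q(u)$. One exists by Brouwer's theorem.

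**Layer II.** Given a revenue share $\delta\in[0,1)$, the licensee and the database simultaneously choose $p$ and $a$. Their payoffs are
$$\Pi^{SL}=(1-\delta)px,\qquad \Pi^{DB}=ay+\delta px.$$
We exclude $\delta=1$, at which the licensee earns nothing at any price.

**Layer I.** Without an agreement, the licensee earns $0$ and the database earns the pure information profit
$$I=\max_q R(q)g(q).$$
This follows the text of [1]; its displayed bargaining problem interchanges the two disagreement payoffs. A share is *acceptable* if the database's expected payoff in Layer II is at least $I$.

**Definition 1 (Solution).** A solution consists of:

1. a measurable choice of market equilibrium for each price pair;
2. a pure or mixed Nash equilibrium of Layer II for each $\delta$;
3. either an acceptable share or disagreement, where disagreement is allowed only if no share makes both sellers strictly better off.

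Nash bargaining, which maximizes $(\mathbb E\Pi^{DB}-I)\,\mathbb E\Pi^{SL}$ over acceptable shares, satisfies item 3.

If the market equilibrium is always unique, payoffs are continuous and prices can be restricted to $[0,LP(0)]$. Solutions then exist, because a continuous game on compact intervals has a mixed equilibrium [8].

The *network profit* is $W=px+ay$ after an agreement, and $I$ otherwise. The coordinated benchmark $W^*$ is the supremum of $px+ay$ over prices and market equilibria. The *efficiency* of a solution is its expected network profit divided by $W^*$. The loss is one minus the efficiency.

### D. The Hard Market

Fix $\kappa\ge1$ and put $k=\kappa-1$. The market $M(\kappa,\varepsilon)$ has
$$f\equiv0,\qquad D=L=1+\kappa,\qquad g(y)=1+ky,$$
$$P(q)=\frac{h(q)}{g(q)},\qquad h(q)=\frac1{q+\varepsilon}-c,\qquad c=\frac1{D(1+\varepsilon)}.$$
Thus $h(1)=\kappa c$, the lowest type is $P(1)=c$, and $Dc<1$. We will repeatedly use
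$$D-g(y)=g(x)+k(1-z). \tag{1}$$

Here $I=\max_q qh(q)<1$. Evaluating at $q=\sqrt\varepsilon$ shows that, as $\varepsilon\to0$,
$$I\to1,\qquad W^*\ge D\,R(\sqrt\varepsilon)\to1+\kappa. \tag{2}$$
We always take $\varepsilon>0$ so small that $\varepsilon<c/4$ and $I>1/2$. If $\kappa<2$, we also require $k(1+\varepsilon)\le1$.

An integrated firm would lease only to a few high types and earn about $1+\kappa$. A licensee facing cheap information cannot do this. When it raises its price, the users it loses subscribe and improve the information, until the advantage of leasing falls to $D-g(1)=1$.

## III. Layer III: Market Equilibrium

We begin with two bounds that hold in every market. Define
$$G=\max_q R(q)\big(D(q)-g(1)\big)\ge0.$$

**Lemma 1 (Revenue Bounds).**

(a) At every market equilibrium, $ay\le I$, $W\le p$, and
$$W=(D-g)vx+guz\le(D-g)R(x)+gR(z). \tag{3}$$

(b) Some price $p$ gives $px\ge G$ for every $a$ and every market equilibrium.

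*Proof.* (a) The definitions give $p=gu+(D-g)v$. If $y>0$, then $u<v$ and $a=gu\le p$. This yields the identity in (3), and $W\le p$. Since $x=Q(v)$ and $z=Q(u)$, we have $vx\le R(x)$ and $uz\le R(z)$. Finally, $ay\le g(z)R(z)\le I$.

(b) Assume $G>0$, let $q$ attain it, and set $p=P(q)(D(q)-g(1))$. If $x<q$, then
$$v\le \frac p{D(x)-g(y)}\le P(q),$$
so $x\ge q$, a contradiction. Hence $px\ge pq=G$. ∎

The next two lemmas concern $M(\kappa,\varepsilon)$. Let $\xi$ be the inverse of $h$, extended by constants:
$$\xi(t)=\begin{cases}1,&t\le\kappa c,\\ \dfrac1{t+c}-\varepsilon,&\kappa c\le t\le h(0),\\ 0,&t\ge h(0).\end{cases}$$

**Lemma 2 (Cheap Information).** Every market equilibrium with $y>0$ has $x\ge\xi(p-a)$. If $a\le c$, every market equilibrium has $z=1$ and $x=\xi(p-a)$.

*Proof.* If $y>0$, then $x<1$, so $v\ge P(x)$, with equality when $x>0$. By (1),
$$p-a=v\big(g(x)+k(1-z)\big)\ge h(x).$$
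This proves the first claim.

If $a\le c$, then $u\le c$ and $z=1$. For $0<x<1$ the display is an equality. For $x=0$ it gives $\xi(p-a)=0$. For $x=1$ we have $(p-a)/\kappa\le v\le c$, so $\xi(p-a)=1$. ∎

**Lemma 3 (Uniqueness).** If $\kappa\le\varphi$, then (U) holds. If $\kappa<2$, the market equilibrium is unique and continuous in the prices. In that case $y=0$ for $p\le Da$, and $y$ is non-decreasing in $p$ for $p\ge Da$.

*Proof.* Since $1\le g\le\kappa$, the left side of (U) satisfies
$$\frac kg+\frac k{D-g}=\frac{kD}{g(D-g)}\le\kappa-\frac1\kappa. \tag{4}$$
The bound is at most $1$ when $\kappa\le\varphi$.

Next put $t=q+\varepsilon$. The function $t(1-ct)$ increases on $[0,1+\varepsilon]$, so
$$-\frac{P'(q)}{P(q)}=\frac1{t(1-ct)}+\frac k{g(q)}\ge\frac D{(1+\varepsilon)\kappa}+\frac k\kappa\ge\frac2{1+\varepsilon}.$$
Thus $Q$ is Lipschitz in $\ln\theta$ with constant $(1+\varepsilon)/2$.

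Market equilibria correspond to fixed points of the non-decreasing map $T(y)=Q(u)-Q(v)$ on $[0,1]$. As functions of $y$, $\ln u$ and $\ln v$ have absolute slopes at most $k/g$ and $k/(D-g)$. (A threshold that equals zero is constant in $y$.) By (4), when $\kappa<2$ the Lipschitz constant of $T$ is at most $\frac34(1+\varepsilon)<1$. This gives uniqueness and continuity.

If $p\le Da$, then $T(0)=0$. If $p\ge Da$, then $u=a/g$ and $v=(p-a)/(D-g)$. Hence $T$, and therefore its fixed point, is non-decreasing in $p$. ∎

## IV. Layer II: Price Competition in the Hard Market

Call a price equilibrium of $M(\kappa,\varepsilon)$ *poor* if $\mathbb EW<1$ or $\mathbb E\Pi^{DB}<I$. Such an equilibrium either earns little or is unacceptable to the database.

### A. A Poor Equilibrium Always Exists

**Proposition 1 (Existence).** For every $\kappa\ge1$, every $\delta\in[0,1)$ and every choice of market equilibria, there is a poor pure equilibrium.

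*Proof.* For $q\in[\frac12,1]$ define
$$a_q=c-\frac\varepsilon{(q+\varepsilon)^2}\in(0,c),\qquad p_q=a_q+h(q),$$
$$\Psi(q)=1-q+(\delta p_q-a_q)(q+\varepsilon)^2.$$
Since $c<\frac12$, we have $\Psi(\frac12)>0$. If $\Psi(1)\ge0$, take $q=1$. Otherwise take a root $q\in(\frac12,1)$ of $\Psi$. Set $(p,a)=(p_q,a_q)$. By Lemma 2, $x=q$ and $z=1$.

*The licensee.* By Lemma 2, a deviation that yields share $x'$ has revenue at most $x'(a+h(x'))$. This function is concave. Its derivative $a-c+\varepsilon/(x'+\varepsilon)^2$ vanishes at $q$, so $p$ is optimal.

*The database, when $q=1$.* Here $a\le\delta p$, and the database earns $\delta p$. Consider a deviation $a'$ with shares $(x',y')$. If $y'>0$, Lemma 2 gives $\xi(p-a')<1$, so $a'<a\le\delta p$. Thus every deviation earns $a'y'+\delta px'\le\delta p$. The equilibrium is poor because $W=p<Dc<1$.

*The database, when $q<1$.* Now $\Psi(q)=0$ gives $\delta p<a$, so its payoff lies in $[\delta p,a]$. A deviation with $y'=0$ or $a'\le\delta p$ earns at most $\delta p$. By Lemma 2, any other deviation earns
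$$a'z'-(a'-\delta p)x'\le F(a'):=a'-(a'-\delta p)\,\xi(p-a').$$
The function $F$ is continuous. It increases where $\xi=0$ and is constant where $\xi=1$. Between these two ranges,
$$F(a')=a'+\varepsilon(a'-\delta p)+1-\frac{(1-\delta)p+c}{p+c-a'},$$
which is concave, with $F'(a)=\Psi(q)=0$. So $a$ maximizes $F$, and $F(a)$ is the current payoff. The equilibrium is poor because $\Pi^{DB}\le a<\frac12<I$. ∎

### B. Every Equilibrium Is Poor When $\kappa<2$

We now show that each seller wants to undercut the other until the information price is below the lowest type. The next two lemmas assume $\kappa<2$ and are proved in the Appendix.

**Lemma 4 (The Licensee Undercuts).** Let $a\ge c$ and $Da\le p<p'$. If $x(p',a)>0$, then $p\,x(p,a)>p'\,x(p',a)$.

**Lemma 5 (The Database Undercuts).** Let $\delta<1$ and $Dc<\bar p<DP(0)$. There is $a_0\in(c,\bar p/D)$ such that
$$\Pi^{DB}(p,a_0)>\delta pQ(p/D)\qquad\text{for all }p\in(Da_0,\bar p].$$

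The right side is what the database earns when it sells no information. So no revenue share below one removes its incentive to compete.

**Proposition 2 (All Equilibria).** If $\kappa<2$, then for every $\delta\in[0,1)$, every pure or mixed equilibrium is poor.

*Proof.* Payoffs are bounded and continuous, so every price in a player's support is a best response. Since $G>0$, Lemma 1(b) shows that the licensee's expected revenue is positive. Prices $p\ge DP(0)$ sell nothing. Hence its support has a largest point $\bar p<DP(0)$.

If $\bar p\le Dc$, then $W\le p\le Dc<1$ and we are done. Assume $\bar p>Dc$.

*Step 1: the database's largest price $\bar a$ is below $\bar p/D$.* By Lemma 3, any $a\ge\bar p/D$ earns $\delta pQ(p/D)$ against each $p\le\bar p$. The price $a_0$ of Lemma 5 earns the same for $p\le Da_0$. It earns strictly more on $(Da_0,\bar p]$, which has positive probability. So no $a\ge\bar p/D$ lies in the database's support, which is closed.

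*Step 2: its smallest price $\underline a$ is below $c$.* Suppose otherwise, and compare the channel prices $D\bar a$ and $\bar p$. By Lemma 4, the first earns strictly more against every $a$ in the support with $x(\bar p,a)>0$. Such prices $a$ have positive probability. Against the others, $\bar p$ earns zero. So $\bar p$ is not a best response, a contradiction.

*Step 3: the database earns less than $I$ at $\underline a$.* For $a\le c$, Lemma 2 gives
$$\Pi^{DB}=a(1-x)+\delta px,\qquad x=\xi(p-a).$$
This is Lipschitz in $a$, uniformly over $p\le\bar p$. Its right derivative at $a=\underline a$ is $1-x+(\delta p-a)d$. Here $d=(x+\varepsilon)^2$ if $\kappa c<p-a\le h(0)$, and $d=0$ otherwise.

Let $\beta=\max\{1/D-\delta,0\}$. If $d>0$, then $p>a+\kappa c>Da$, so $\delta p-a\ge-\beta p$. In that case also $p(x+\varepsilon)=p/(p-a+c)\le1$. In all cases, the right derivative is therefore at least $1-x-\beta(1+\varepsilon)$.

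Since $\underline a$ is a best response, dominated convergence gives
$$\mathbb E[1-x]\le\beta(1+\varepsilon),$$
where the expectation is over $p$ with $a=\underline a$. The left side is positive, because $x<1$ whenever $p>Dc$. Hence $\beta=1/D-\delta>0$.

Finally, $px\le x(h(x)+c)\le1$. The database's equilibrium payoff is thus at most
$$c\beta(1+\varepsilon)+\delta=\frac\beta D+\delta\le\frac1D\le\frac12<I.\qquad∎$$

## V. Layer I: The Exact Non-Coordination Loss

We first prove the guarantee for all markets, and then match it with the hard market.

**Theorem 1 (Guarantee).** Every solution of every market has efficiency at least $1/(1+\kappa)$. If (U) holds, its efficiency is also at least $1/\varphi^2$.

*Proof.* Let $m=\max\{G,I\}$. Any agreement earns at least $I$ by acceptability, and at least $G$ by Lemma 1(b). If $G>I$, every $\delta\in(I/G,1)$ makes both sellers strictly better off, so disagreement cannot occur. Every solution therefore earns at least $m$.

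It remains to bound $W^*$. Take any prices and market equilibrium, and write $g_0=g(0)$ and $g_1=g(1)$. Since $I\ge g_0\max R$, inequality (3) gives
$$W\le(D-g_1)R(x)+(g_1-g)R(x)+gR(z)\le G+g_1\max R\le(1+\kappa)m.$$

Now assume (U), and put $r=g_0/D(x)\in(0,1)$. At $(x,0)$, condition (U) says $g'(0)\le g_0(1-r)$. By concavity, $g_1\le g_0(2-r)$, and so $D-g_1\ge D(1-r)^2$. Consequently,
$$G\ge(1-r)^2DR(x),\qquad I\ge rDR(x).$$
Using (3) and $g(y)R(z)\le I$, we obtain
$$W\le(1-r)DR(x)+I\le\Big(\min\Big\{\frac1{1-r},\frac{1-r}r\Big\}+1\Big)m.$$
The first term in the minimum is at most $\varphi$ when $r\le\varphi^{-2}$. The second is at most $\varphi$ when $r\ge\varphi^{-2}$. Hence $W^*\le(\varphi+1)m=\varphi^2m$. ∎

**Theorem 2 (Tightness).** Let $\eta>0$.

(a) For every $\kappa\ge1$, some market with this $\kappa$ has a solution in pure prices with efficiency below $1/(1+\kappa)+\eta$.

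(b) For $1\le\kappa<2$, some market with this $\kappa$ has a unique market equilibrium at all prices, and *every* solution has efficiency below $1/(1+\kappa)+\eta$.

(c) Some market satisfying (U) has a unique market equilibrium at all prices, and *every* solution has efficiency below $1/\varphi^2+\eta$.

*Proof.* In $M(\kappa,\varepsilon)$, a solution whose price equilibria are all poor earns less than $1$, with or without an agreement. By (2), its efficiency is below $1/(1+\kappa)+\eta$ for small $\varepsilon$. Proposition 1 gives (a). Lemma 3 and Proposition 2 give (b). For (c), take $\kappa=\varphi$ and use Lemma 3 and $1+\varphi=\varphi^2$. ∎

The worst-case loss under (U) is therefore exactly $1-\varphi^{-2}=1/\varphi\approx61.8\%$. A different rule for negotiating $\delta$ cannot help, since the bound covers every acceptable share. In the solutions of Theorem 2, the gain over the pure information market also tends to zero.

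The case $\kappa=1$ shows that half the profit can be lost with no externalities and a concave revenue curve $R$.

## VI. Uniform Types and Other Commission Schemes

### A. Uniform Types

A substantial loss occurs even with the type distribution used in [1].

**Proposition 3.** Let types be uniform, $f\equiv0$, $L=1$ and $g\equiv\gamma=0.705$. For each $\delta<1$ there is a unique pure price equilibrium, and it is unacceptable. The resulting loss is 29.5%.

*Proof.* Here $I=\gamma/4$, and $W^*=1/4$ by (3). In equilibrium $px>0$. For $\max\{0,p-1+\gamma\}\le a\le\gamma p$,
$$x=1-\frac{p-a}{1-\gamma},\qquad y=\frac{\gamma p-a}{\gamma(1-\gamma)},\qquad \frac{\partial\Pi^{DB}}{\partial a}=\frac{(1+\delta)\gamma p-2a}{\gamma(1-\gamma)}.$$
The derivative is negative at $a=\gamma p$, and the payoff is constant beyond that price. Hence $y>0$ and $a=(1+\delta)\gamma p/2$. The licensee's first-order condition is $2p=1-\gamma+a$. Therefore
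$$x=\frac2{4-(1+\delta)\gamma},\qquad p=(1-\gamma)x,\qquad y=\frac{(1-\delta)x}2.$$

These prices do form an equilibrium. Since $p<1-\gamma$, the database's payoff is concave on all of $[0,\gamma p]$. The licensee's revenue at $p'$ is at most $p'\max\{0,1-(p'-a)/(1-\gamma)\}$, which $p$ maximizes. Finally,
$$\Pi^{DB}=px\Big(\delta+\frac{\gamma(1-\delta^2)}4\Big)\le px<\frac{1-\gamma}{(2-\gamma)^2}<0.176<I.$$
The negotiation fails, and the efficiency is $\gamma$. ∎

In the market share game for this market, the two revenues are $x(1-x-\gamma y)$ and $\gamma y(1-x-y)$. That game has an equilibrium with $x=(2-\gamma)/(4-(1+\delta)\gamma)$, which differs from the share above. Thus the equivalence stated in [1, Proposition 3] fails. The reason is the classical difference between fixing a rival's price and fixing its quantity [9].

### B. Wholesale Pricing

Under the wholesale pricing scheme of [2], the sellers negotiate a fee $w\ge0$ per lease. Their payoffs become $(p-w)x$ and $ay+wx$. This scheme has no positive guarantee, even without externalities.

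**Proposition 4.** For every $\eta\in(0,\frac16)$ there is a market with constant $f$ and $g$ and concave $R$ with the following property. Whichever price equilibria are played, the supremum of the Nash product over acceptable fees is positive, and every fee attaining at least half of it has efficiency below $6\eta$.

The proof is in the Appendix.

### C. Negotiating the Channel Price

Suppose instead that the contract fixes both $\delta$ and $p$, and the database then chooses a best response $a$. Bargaining over both a share and a price was studied for a data supply chain in [10]. In our setting the information price remains outside the contract.

**Proposition 5.** If the market equilibrium is unique at all prices, every Nash bargaining solution over $(\delta,p)$ has efficiency at least $\delta_1=1-\frac12e^{-3/2}>0.888$.

*Proof.* Let $N$ be the optimal Nash product, with $N=0$ at disagreement. By the AM–GM inequality, the solution earns at least $I+2\sqrt N$.

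By continuity, $W^*$ is attained. Fix its channel price $p^*$, and define
$$\psi(\delta)=\max_a\{ay+\delta p^*x\}-I\ \ge\ \delta W^*-I.$$
This function is convex and Lipschitz. Let $\ell(\delta)$ be the leasing revenue at the database's best response. It is a subgradient of $\psi$, so $\psi'=\ell$ almost everywhere.

Write $\psi_+=\max\{\psi,0\}$. The optimality of $N$ gives $(1-\delta)\psi_+\ell\le N$. Since $ay\le I$, we have $\psi(\frac12)\le\frac12\ell(\frac12)$, and so $\psi_+(\frac12)^2\le N$. Integrating $(\psi_+^2)'\le2N/(1-\delta)$ from $\frac12$ to $\delta_1$ gives $\psi_+(\delta_1)^2\le4N$. Hence
$$I+2\sqrt N\ge I+\psi(\delta_1)\ge\delta_1W^*.\qquad∎$$

## VII. Conclusion

For general user types, the worst-case non-coordination loss of HySIM under price competition is $1/\varphi$ under condition (U), and $\kappa/(1+\kappa)$ without it. Both values are governed by the positive externality. When the market equilibrium is unique, most of the loss is removed by putting the channel price in the contract.

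We have not determined the exact loss for uniform types, the loss at the best equilibrium for $\kappa\ge2$, or whether Proposition 5 is tight.

## Appendix

### A. Proof of Lemma 4

Use primes for the market equilibrium at $p'$. At both prices, $u=a/g(y)$, and $v$ is the price difference divided by $D-g(y)$. Lemma 3 gives $y\le y'$. Hence $z\le z'$ and $c\le a\le v<v'$, so $x>x'>0$.

In particular $v=P(x)$ and $v'=P(x')$. By (1),
$$px=ax+xh(x)+k(1-z)R(x),$$
and likewise at $p'$. Therefore
$$px-p'x'\ge\int_{x'}^x\Big[a-c+\frac\varepsilon{(t+\varepsilon)^2}+k(1-z')R'(t)\Big]dt.$$
We have $R(t)=th(t)/g(t)$, with $(th(t))'\ge-c$ and $0\le th(t)\le1$. It follows that $R'(t)\ge-(c+k)/g(x')$ for $t\ge x'$. The integrand is thus positive provided that
$$(a-c)\,g(x')\ge k(c+k)(1-z'). \tag{5}$$

If $z'=1$, then (5) is immediate. Otherwise $a=P(z')g(y')$. Since $g(x')g(y')\ge g(z')$, we get $a\,g(x')\ge h(z')$. Also,
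$$c\,g(x')\le c\,g(z')=h(1)-ck(1-z').$$
Subtracting gives
$$(a-c)g(x')\ge h(z')-h(1)+ck(1-z')\ge(1-z')\big[(1+\varepsilon)^{-2}+ck\big].$$
Since $k(1+\varepsilon)\le1$, this proves (5). ∎

### B. Proof of Lemma 5

Put $\bar\theta=\bar p/D\in(c,P(0))$ and $\rho(\theta)=\theta Q(\theta)$. Near $\bar\theta$, the function $Q$ is smooth and $Q'<0$.

Let $a\uparrow\bar\theta$, with $p\in(Da,\bar p]$. By Lemma 3, $y\to0$ and $u,v\to\bar\theta$, uniformly in $p$. Throughout, $u\le a<p/D<v$.

By (3), $W=g\rho(u)+(D-g)\rho(v)$, while $gu+(D-g)v=p$. So the first-order terms cancel in a Taylor expansion about $p/D$. There are constants $C,C'>0$ such that, for $a$ close to $\bar\theta$,
$$W\ge pQ(p/D)-C(v-u)^2,\qquad ay=a\big(Q(u)-Q(v)\big)\ge C'(v-u).$$
Since $\Pi^{DB}=\delta W+(1-\delta)ay$,
$$\Pi^{DB}-\delta pQ(p/D)\ge(v-u)\big[(1-\delta)C'-\delta C(v-u)\big].$$
This is positive for all $p\in(Da,\bar p]$ once $a$ is close enough to $\bar\theta$. ∎

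### C. Proof of Proposition 4

Take $f\equiv0$, $L=1$ and $g\equiv\gamma$, with $\gamma>0$ chosen last. Let
$$s=\eta^2/128,\qquad\varepsilon=\eta^{1/s},\qquad P(q)=(q+\varepsilon)^{s-1}.$$
Then $R(q)\le q^s\le1$, $I\le\gamma$ and $W^*\ge R(1)\ge\frac12$. Moreover,
$$R''(q)=-(1-s)(2\varepsilon+sq)(q+\varepsilon)^{s-3}\le-\mu$$
on $[0,1]$, for some $\mu>0$ independent of $\gamma$.

*The limit $\gamma=0$.* Let $x_w$ maximize $R(q)-wq$, with value $V(w)$. Put $N_0(w)=wx_wV(w)$ and
$$\sigma(q)=\frac{qR'(q)}{R(q)}=\frac{\varepsilon+sq}{q+\varepsilon}\le s+\frac\varepsilon q.$$
At $w_0=R'(\varepsilon)$ we have $x_{w_0}=\varepsilon$, $\sigma=(1+s)/2$ and $R\ge\eta/2$. Hence
$$N_0(w_0)=\sigma(1-\sigma)R^2\ge3\eta^2/64=6s.$$
If instead $R(x_w)\ge2\eta$, then $x_w^s\ge2\varepsilon^s$, so $\varepsilon/x_w\le2^{-1/s}\le s$. Since $w\le R'(x_w)$, we get $N_0(w)\le\sigma(x_w)\le2s$.

*Small $\gamma$.* We always have $(p-w)x\le R(x)-wx$. The licensee can secure $V(w)-\gamma$, either by charging $(1-\gamma)P(x_w)$ or by selling nothing. So its equilibrium payoff lies in $[V(w)-\gamma,V(w)]$. Strong concavity then gives $\mathbb E(x-x_w)^2\le2\gamma/\mu$.

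For $w>P(0)$, no channel is leased in equilibrium and $x_w=0$. Also, $ay\le I\le\gamma$. As $\gamma\to0$, the two payoffs therefore converge to $V(w)$ and $wx_w$, uniformly over fees and equilibria.

For small $\gamma$, the fee $w_0$ is thus acceptable and has Nash product above $5s$. Every fee with $R(x_w)\ge2\eta$ has product below $2.5s$. Every other fee gives network profit below $3\eta\le6\eta W^*$. ∎
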